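# Failure and repair of Stein dominance in multiple regression with structural changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian regression with unknown change-points whose coefficients are suspected to satisfy $k$ linear restrictions. For $k\ge3$, Stein rules are known to dominate the unrestricted estimator (UE) in asymptotic distributional risk (ADR). We ask whether any such rule dominates it in actual risk. With two or more regressors in general position, and restrictions that do not determine a break, the answer is no. This holds for every $k$ and every measurable shrinkage function, however large the sample and the breaks. For many restrictions, the worst-case excess risk does not even vanish asymptotically. We then construct an estimator that dominates the UE in exact prediction risk and has the ADR of the positive-part Stein rule.

## 1. Introduction

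This paper concerns the estimation of regression coefficients that change at several unknown dates, when a linear restriction on them is suspected but may be false. Perron and Qu [17] developed restricted least squares for this model. Chen and Nkurunziza [4] combined the UE $\hat\delta$ and the restricted estimator (RE) $\tilde\delta$ in the class
$$\hat\beta(h)=\tilde\delta+h(\psi)(\hat\delta-\tilde\delta),\tag{1.1}$$
where $\psi$ is the Wald statistic for the restriction. They proved that its James–Stein [11] and positive-part members dominate the UE in ADR.

Related rules have since been studied for multivariate regression [5] and for forecasting [13, 15]. To our knowledge, the dates enter all these risk calculations as if they were known. In regular models, asymptotic Stein dominance is very general [8] and can hold uniformly [6]. After model selection, however, pointwise limits can mislead [14]. Hansen [7] allows for the error in the date when averaging with the no-break model, and compares the risks numerically.

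We therefore ask whether (1.1) contains an estimator that really dominates the UE. There is a simple reason for doubt. At standardized distance $s$ from the restriction, the James–Stein rule moves the UE by about $(k-2)/s$ and gains about $(k-2)^2/s^2$. Estimating the dates biases the UE. If the move is in the direction of that bias, it costs an amount of order $1/s$, which eventually exceeds the gain. We obtain three results.

First, no choice of $h$ escapes this effect: the UE is admissible within the class (1.1) in every dimension (Theorem 4.1). Expanding risks at infinity is a classical idea; see Brown [2]. Here $h$ may oscillate, exceed one, or approach one at any rate, so no such expansion is available. We replace it by a tail lemma valid for every spherically symmetric minimax rule.

Second, for many restrictions the excess risk stays bounded away from zero as the sample grows (Theorem 4.2). Thus ADR dominance is not uniform.

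Third, under prediction loss the defect can be removed at no cost in ADR (Theorem 4.3). The construction borrows two ideas. One is conditioning on the data orthogonal to the tested directions, as in selective inference [12]. The other is that a least squares search adds degrees of freedom [9, 19].

Section 2 sets out the model. Section 3 gives the tail lemma and a criterion for failure of dominance. Section 4 states the main results, Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Statistical model and assumptions

### 2.1. The model and the estimators

Fix $m\ge1$. Let $\mathcal T$ be the set of partitions $\tau=(T_1,\dots,T_m)$ whose regimes $(T_{i-1},T_i]$ all contain at least $n_0$ observations, where $T_0=0$ and $T_{m+1}=T$. The regressors $z_t\in\mathbb R^q$ are nonrandom. For $\delta=(\delta_1',\dots,\delta_{m+1}')'\in\mathbb R^p$, $p=(m+1)q$, call $d_j(\delta)=\delta_{j+1}-\delta_j$ the *jumps* of $\delta$. The design matrix $Z_\tau$, assumed to have rank $p$, is given by
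$$(Z_\tau\delta)_t=z_t'\Big\{\delta_1+\sum_{j=1}^m d_j(\delta)\,1(t>T_j)\Big\}.\tag{2.1}$$
We observe
$$Y=f+u,\qquad f=Z_{\tau^0}\delta,\qquad u\sim\mathcal N_T(0,I),$$
with $\delta$ and $\tau^0\in\mathcal T$ unknown. The suspected restriction is $R\delta=r$, where $R$ is $k\times p$ of rank $k\geq 1$.

Let $P_\tau$ be the projection on the column space of $Z_\tau$, and let $\mathrm{SSR}_\tau(y)=|(I-P_\tau)y|^2$. Put
$$\Gamma_\tau=T^{-1}Z_\tau'Z_\tau,\quad V_\tau=R\Gamma_\tau^{-1}R',\quad A_\tau=R'V_\tau^{-1}R,\quad N_\tau=T^{-1/2}Z_\tau\Gamma_\tau^{-1}R'V_\tau^{-1/2}.$$
The $k$ columns of $N_\tau$ are orthonormal. The estimated partition $\hat\tau$ minimizes $\mathrm{SSR}_\tau(Y)$, with ties broken in a fixed order. The UE $\hat\delta$ and the RE $\tilde\delta$ are the unrestricted and restricted least squares coefficients at $\hat\tau$. Finally, let
$$X=\sqrt T\,V_{\hat\tau}^{-1/2}(R\hat\delta-r),\qquad \psi=|X|^2,$$
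so that $Z_{\hat\tau}(\hat\delta-\tilde\delta)=N_{\hat\tau}X$.

### 2.2. Loss functions and regularity conditions

We use the *coefficient loss* and the *prediction loss*,
$$L(b)=T(b-\delta)'W(b-\delta)\qquad\text{and}\qquad L(b)=|Z_{\hat\tau}b-f|^2.$$
Here $W=R'MR$, where $M$ is positive definite and may depend on $T$ and $\tau^0$. These are the weights of rank $k$ in [4]. The coefficient loss of (1.1) involves $\tilde\delta$ only through $R\tilde\delta=r$. It is therefore unchanged if the RE uses its own estimated dates, as it does in [4].

For measurable $h:[0,\infty)\to\mathbb R$, define
$$\gamma(x)=\{1-h(|x|^2)\}x,\qquad \mathcal E(h;\delta,\tau^0)=\mathrm E L(\hat\beta(h))-\mathrm EL(\hat\delta).$$
Expanding the loss and dropping a nonnegative term gives
$$L(\hat\beta(h))-L(\hat\delta)\ge-2\gamma(X)'\xi,\tag{2.2}$$
where $\xi=\sqrt T\,V_{\hat\tau}^{1/2}MR(\hat\delta-\delta)$ for coefficient loss and $\xi=N_{\hat\tau}'u$ for prediction loss.

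Call $h$ *trivial* if $h=1$ almost everywhere. Call it *minimax* if
$$\mathrm E|U-\gamma(U)-\theta|^2\le k\quad\text{for all }\theta,\qquad U\sim\mathcal N_k(\theta,I).$$
For $k\ge3$, the functions $1-(k-2)/x$ and $\{1-(k-2)/x\}^+$ are minimax. The second gives the positive-part estimator $\hat\delta^{s+}$.

Each theorem uses only some of the following conditions. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumptions.**

- $(\mathcal A_1)$ $q\ge2$, any $q$ of the $z_t$ are linearly independent, $n_0\ge2q$, and $T-(m+1)n_0\ge q\max(2m,q)$.
- $(\mathcal A_2)$ $d_j(\ker R)\ne\{0\}$ for every $j$.
- $(\mathcal A_3)$ $n_0=\lceil\varepsilon T\rceil$ and $T_j^0=\lfloor T\lambda_j\rfloor$, where $\lambda_0=0$, $\lambda_{m+1}=1$ and $\lambda_i-\lambda_{i-1}>\varepsilon>0$. For a positive definite $Q$,
$$\iota_T:=\sup_{0\le x\le1}\Big\|T^{-1}\sum_{t\le xT}z_tz_t'-xQ\Big\|\to0.$$
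- $(\mathcal A_4)$ $\delta=\delta_T$ converges to a vector with nonzero jumps, and $R\delta_T=r+\mu/\sqrt T$. With $\ell=\log T$, for large $T$: $\max_t|z_t|\le\ell^C$; any $n\ge\ell^2$ consecutive regressors have Gram matrix at least $cnI$; and $|z_t'd_j(\delta_T)|\ge\ell^{-C}$ when $|t-T_j^0|\le\ell^3$.

Assumption $(\mathcal A_2)$ says that the restriction determines no jump completely. Assumption $(\mathcal A_4)$ describes fixed breaks under the local alternatives of [4]. By union bounds, its design conditions hold with probability tending to one for i.i.d. nondegenerate Gaussian regressors. Under $(\mathcal A_3)$, we write $\Gamma$ and $A$ for the limits of $\Gamma_{\tau^0}$ and $A_{\tau^0}$.

## 3. Minimax rules and the bias of the UE

The first lemma shows that every nontrivial minimax rule still shrinks, on average, at some arbitrarily large distances. Fix a smooth probability density $\eta$ with compact support in $(1,2)$.

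**Lemma 3.1.** *Let $h$ be minimax and nontrivial, and let $K>1$. There are $s_n\to\infty$, $\alpha_n\ge s_n^{-k}$ and a smooth function $\Upsilon:[1,K]\to(0,\infty)$ such that*
$$\alpha_n^{-1}\int\eta(x)\,\gamma(s_nxa+b)\,dx\longrightarrow\Upsilon(|a|)\,a$$
*uniformly over $a,b\in\mathbb R^k$ with $1\le|a|\le K$ and $|b|\le s_n^{1/2}$.*

The proof is in Appendix A. The lemma reduces failure of dominance to the sign of a weighted bias.

**Lemma 3.2.** *In the setting of Lemma 3.1, consider the line $\delta=\delta^*+sv/\sqrt T$. Let $a,b,\xi^*$ be functions of $u$ that do not depend on $s$, with $1\le|a|\le K$. Suppose that there is an event $E_n$ such that, for all $s\in[s_n,2s_n]$:*

1. *on $E_n$, we have $X=sa+b$, $\xi=\xi^*$ and $|b|\le s_n^{1/2}$;*
2. *$\mathrm P(E_n^c)\le Cs_n^{-2k-6}$, $\mathrm E|\xi^*|^2\le C$ and $\mathrm EL(\hat\delta)^2\le Cs_n^4$;*
3. *$B:=\mathrm E[\Upsilon(|a|)\,a'\xi^*]\le-B_0<0$.*

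*If $n$ exceeds a threshold depending only on $h,K,C,B_0$, then $\mathcal E\ge B_0\alpha_n$ for some $s\in[s_n,2s_n]$.*

*Proof.* Put $s=s_nx$ and average the loss difference against $\eta(x)$. Tonelli's theorem allows us to do so before taking expectations. On $E_n$, by (2.2) and Lemma 3.1, the average is at least
$$-2\alpha_n\{\Upsilon(|a|)a'\xi^*+o(1)|\xi^*|\},$$
with a nonrandom $o(1)$. On $E_n^c$, the difference is at least $-L(\hat\delta)$. By the Cauchy–Schwarz inequality, $\mathrm E[L(\hat\delta);E_n^c]\le Cs_n^{-k-1}=o(\alpha_n)$ and $\mathrm E[|\xi^*|;E_n^c]=o(1)$. Hence the average of $\mathcal E$ is at least $\alpha_n\{2B_0-o(1)\}$. ∎

## 4. Shrinkage estimators and their exact risk

**Theorem 4.1.** *Suppose that $(\mathcal A_1)$ and $(\mathcal A_2)$ hold, and use either loss. For every nontrivial measurable $h$ and every $D_0>0$, there are $\tau^0\in\mathcal T$ and $\delta$ such that*
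$$\min_j|d_j(\delta)|\ge D_0\qquad\text{and}\qquad\mathcal E(h;\delta,\tau^0)>0.$$
*In particular, no member of (1.1) dominates the UE.*

The proof, in Appendix B, shows that uncertainty about the regime of a single observation is enough. The resulting excess may be small. The next theorem shows that, once weak breaks are allowed, it need not vanish as $T\to\infty$. It also covers $q=1$.

**Theorem 4.2.** *Suppose that $(\mathcal A_3)$ holds and $r=0$. Use coefficient loss with fixed $W$, or use prediction loss and put $W=A$. Suppose that, for some $v$ with all jumps zero, the vector $\chi=\Gamma^{-1}Wv$ has a nonzero jump. Then, for every nontrivial minimax $h$, there is $C<\infty$ such that*
$$\liminf_{T\to\infty}\ \sup_{|\delta|\le C/\sqrt T}\mathcal E(h;\delta,\tau^0)>0.$$

The proof is in Appendix C. For $W=A$, the vector $v-\chi$ is the $\Gamma$-orthogonal projection of $v$ on $\ker R$. The hypothesis then says that imposing the restriction on some break-free vector creates a break.

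To restore dominance, we let the shrinkage depend on the stability of the estimated dates. Let $k\ge3$ and $\nu=k-2$. For $\tau\in\mathcal T$, put
$$X_\tau=N_\tau'Y-\sqrt T\,V_\tau^{-1/2}r,\qquad Y_\tau^\circ=Y-N_\tau X_\tau.$$
Thus $X=X_{\hat\tau}$, and $Y^\circ_\tau$ is the data vector with the estimated violation of the restriction removed. With $0/0=0$, define
$$\Lambda_\tau^{1/2}=\min\Big\{\sqrt T,\ \min_{\sigma\ne\tau}\frac{[\mathrm{SSR}_\sigma(Y_\tau^\circ)-\mathrm{SSR}_\tau(Y_\tau^\circ)]^+}{2\,|N_\tau'(I-P_\sigma)Y_\tau^\circ|}\Big\},\qquad
\bar\Psi_\tau=\big(|P_\tau Y_\tau^\circ|+\Lambda_\tau^{1/2}\big)^2.\tag{4.1}$$
Adding to $Y_\tau^\circ$ a violation shorter than $\Lambda_\tau^{1/2}$ leaves $\tau$ as the least squares partition. Next let
$$\pi_\tau(x)=\min\Big\{1,\frac{[\Lambda_\tau(\Lambda_\tau/x)^{\nu/8}-x]^+}{14\,\bar\Psi_\tau}\Big\},\qquad g_\tau(x)=\min\Big\{1,\frac{\nu\,\pi_\tau(x)}{x}\Big\},$$
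both taken to be zero if $\Lambda_\tau=0$. With $\Psi=|Z_{\hat\tau}\hat\delta|^2$, the proposed estimator is
$$\check\delta=\hat\delta-g_{\hat\tau}(\psi)(\hat\delta-\tilde\delta)-\frac{\nu}{3\Psi}\,\hat\delta.\tag{4.2}$$
The factor $\pi_\tau$ switches the shrinkage off before the dates can change. The last term is asymptotically negligible under fixed breaks, but it pays for this switching off.

**Theorem 4.3.** *Let $k\ge3$, and suppose that the $Z_\tau$ have distinct column spaces.*

(i) *For every mean vector $f\in\mathbb R^T$,*
$$\mathrm E|Z_{\hat\tau}\check\delta-f|^2\le\mathrm E|Z_{\hat\tau}\hat\delta-f|^2-\frac{(k-2)^2}{84}\,\mathrm E\Psi^{-1}.$$

(ii) *Under $(\mathcal A_3)$ and $(\mathcal A_4)$, $\sqrt T(\check\delta-\hat\delta^{s+})\to0$ in probability. Hence $\check\delta$ and $\hat\delta^{s+}$ have the same ADR.*

The proof is in Appendix D. Part (i) does not require the number of breaks to be correctly specified.

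**Remark 4.1.** Assumption $(\mathcal A_2)$ cannot be dropped from Theorem 4.1. If $R=I$, $r=0$ and $p\ge3$, inequality (D.1) below shows that the James–Stein rule dominates the UE under prediction loss.

## 5. Illustrative examples

The first simulation design in [4] imposes $\delta_1=\delta_3$ and $\delta_2=\delta_4=0$. Then $\ker R=\{(x,0,x,0)\}$, so $(\mathcal A_2)$ holds. The break-free vector $(x,x,x,x)$ projects to $(x,0,x,0)$, so Theorem 4.2 applies with $W=A$. The Gaussian regressors are almost surely in general position, so Theorem 4.1 applies conditionally on them, for any trimming allowed by $(\mathcal A_1)$.

With $q=1$ and $z_t=1$, the same restriction has $k=3$. Theorem 4.2 then gives failure of dominance in the ordinary mean-shift model.

The gross domestic product example in [4] has one break, $T=117$ and $z_t=(1,t,t^{1.5},t^2)'$. These vectors are in general position by Descartes' rule of signs. The restriction leaves the intercepts and linear trends free, so $(\mathcal A_2)$ holds. For Gaussian errors with known variance and $8\le n_0\le50$, no rule (1.1) dominates the UE in this design.

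## 6. Conclusion

Estimating change-points does not affect the ADR of Stein rules under fixed breaks, and our results do not contradict the ADR comparison in [4]. It can nevertheless destroy dominance in actual risk for the whole class (1.1). The estimator (4.2) recovers exact dominance and keeps the ADR gain.

We have assumed independent Gaussian errors with known variance. Theorem 4.3(i) is proved only for prediction loss, and an analogous repair under coefficient loss remains open. The constants in (4.2) are not optimized, and we have not assessed its gain in moderate samples.

## Appendix A: The tail of a minimax rule

*Proof of Lemma 3.1.* **Step 1: a monotone function.** For $U\sim\mathcal N_k(\theta,I)$, minimaxity gives
$$0<\mathrm E|\gamma(U)|^2\le2\,\mathrm E[\gamma(U)'(U-\theta)]<\infty.\tag{A.1}$$
By the Cauchy–Schwarz inequality, $\mathrm E|\gamma(U)|^2\le4k$. Hence the integrals of $|\gamma|$ over unit balls are bounded, and $\bar\gamma(\theta)=\mathrm E\gamma(U)$ is smooth and bounded. By orthogonal equivariance,
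$$\bar\gamma(\theta)=F(|\theta|)\,|\theta|^{-k}\theta,\qquad F(0+)=0,\qquad|F(s)|\le Cs^{k-1}.$$
The divergence of $\bar\gamma$ equals both $|\theta|^{1-k}F'(|\theta|)$ and $\mathrm E[\gamma(U)'(U-\theta)]$. By (A.1), $F$ is positive and increasing.

**Step 2: rescaling.** Put $H=4K$. There are $s_n\to\infty$ with $F(Hs_n)\le H^kF(s_n)$, since otherwise iteration would contradict $F(s)\le Cs^{k-1}$. By Helly's theorem we may assume that $F(s_ny)/F(s_n)$ converges boundedly on $(0,H)$ to a function $F_\infty$. This limit is at least one on $[1,H)$.

Put $\alpha_n=F(s_n)s_n^{1-k}$, which exceeds $s_n^{-k}$ after finitely many terms are discarded. Define
$$\gamma_n(x)=\gamma(s_nx)/\alpha_n,\qquad\bar\gamma_n(x)=\bar\gamma(s_nx)/\alpha_n,\qquad G(y)=y^{-k}F_\infty(y).$$
Then $\bar\gamma_n(x)\to G(|x|)x$ boundedly on $\Omega=\{1/2<|x|<H\}$.

**Step 3: removing the smoothing.** We have $\bar\gamma_n=e^{t\nabla^2}\gamma_n$, where $t=1/(2s_n^2)$ and $\nabla^2$ is the Laplacian. For a vector field $\varphi\in C_c^\infty(\Omega)$, put $\varphi_n=\sum_{i=0}^{k-1}(-t\nabla^2)^i\varphi/i!$. Differentiation in $t$ gives
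$$e^{t\nabla^2}\varphi_n-\varphi=\frac{(-1)^{k-1}}{(k-1)!}\int_0^tw^{k-1}e^{w\nabla^2}(\nabla^2)^k\varphi\,dw,$$
whose norm at $x$ is at most $Ct^k(1+|x|)^{-k-1}$. By the unit-ball bound in Step 1, $\int|\gamma(s_nx)|(1+|x|)^{-k-1}dx\le C$. Therefore
$$\int\gamma_n'\varphi=\int\bar\gamma_n'\varphi_n+O(t^k/\alpha_n)\longrightarrow\int G(|x|)\,x'\varphi(x)\,dx.$$
Write $\gamma_n(x)=G_n(|x|)x$. Taking $\varphi$ radial shows that $G_n\to G$ as distributions on $(1/2,H)$.

**Step 4: uniformity.** By compactness, it suffices to consider sequences $a_n\to a$ and $\beta_n=b_n/s_n\to0$. The expression in the lemma is
$$\int\eta(x)\,G_n(|xa_n+\beta_n|)\,(xa_n+\beta_n)\,dx.$$
For large $n$, $y=|xa_n+\beta_n|$ is a smooth increasing change of variable on $[1,2]$. It turns this integral into the pairing of $G_n$ with a test function, and these test functions converge in $C_c^\infty(1/2,H)$. Pairings of convergent distributions with convergent test functions converge [10, Theorem 2.1.8]. The limit is $\Upsilon(|a|)a$, where
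$$\Upsilon(y)=\int\eta(x)\,x\,G(xy)\,dx=y^{-2}\int\eta(w/y)\,w\,G(w)\,dw.$$
The first form shows that $\Upsilon$ is positive, and the second that it is smooth. ∎

## Appendix B: The risk at a fixed sample size

We assume $(\mathcal A_1)$ and $(\mathcal A_2)$ throughout this appendix.

**Lemma B.1.** *Let all jumps of $v$ be nonzero. Then $Z_{\tau^0}v$ is in the column space of $Z_\tau$ if and only if $z_t'd_j(v)=0$ whenever $\min(T_j,T_j^0)<t\le\max(T_j,T_j^0)$.*

*Proof.* Sufficiency follows from (2.1). Conversely, let $Z_{\tau^0}v=Z_\tau w$. Regime $i$ of $\tau^0$ either contains a regime of $\tau$ or is covered by two of them. It therefore shares at least $q$ observations with some regime $i'$ of $\tau$, and so $v_i=w_{i'}$.

The map $i\mapsto i'$ is nondecreasing. It is strictly increasing because $v_i\ne v_{i+1}$, so it is the identity and $w=v$. Since regimes with equal indices overlap, each $t$ in the stated range belongs to regime $j$ in one partition and to regime $j+1$ in the other. The claim follows. ∎

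In particular, the column spaces are distinct, and ties have probability zero.

**Lemma B.2.** *There are $j$, $t$ and partitions $\tau^0,\tau^1\in\mathcal T$, differing only in their $j$th dates $t-1$ and $t$, with the following properties. Define $e\in\mathbb R^p$ by $e'\delta=z_t'd_j(\delta)$, and put $Z_l=Z_{\tau^l}$ and $S_l=Z_l'Z_l$. Then $e$ is not in the row space of $R$, and $RS_0^{-1}e$ and $RS_1^{-1}e$ are not both zero.*

*Proof.* Write $R=[R_1,\dots,R_{m+1}]$, choose $R_i\ne0$, and put $j=\min(i,m)$. Fix the other dates so that both partitions belong to $\mathcal T$ for $q^2$ consecutive values of $t$. If $e$ is in the row space of $R$, then $z_t\perp d_j(\ker R)$. This happens for at most $q-1$ values of $t$, so some $q$ consecutive values avoid it.

For $l=j,j+1$, let $G_l$ be the Gram matrix of regime $l$ without observation $t$. Put
$$g_l=R_lG_l^{-1}z_t,\qquad\kappa_l=(1+z_t'G_l^{-1}z_t)^{-1}\in(0,1).$$
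The Sherman–Morrison formula gives
$$RS_0^{-1}e=\kappa_{j+1}g_{j+1}-g_j,\qquad RS_1^{-1}e=g_{j+1}-\kappa_jg_j.$$
If both vanish, then $g_j=g_{j+1}=0$. In that case, the product of $R_i$ and the inverse Gram matrix of regime $i$ is the same for both partitions and annihilates $z_t$. If this held for all $q$ consecutive values, one nonzero matrix would annihilate a basis of $\mathbb R^q$. ∎

*Proof of Theorem 4.1.* **Case 1: $h$ is not minimax.** By $(\mathcal A_2)$, some $v\in\ker R$ has all jumps nonzero. Take $T_j^0=jn_0+i$, where $0\le i\le2mq$. At most $2m(q-1)$ offsets $i$ give $z_t'd_j(v)=0$ for some $j$ and some $t\in\{T_j^0,T_j^0+1\}$. Choose any other offset. By Lemma B.1, $Z_{\tau^0}v$ lies in no other column space.

Consider the estimators computed with $\tau^0$ known. Up to a term free of $h$, the loss is $(U-\gamma(U)-\theta)'\Sigma(U-\gamma(U)-\theta)$. Here $U\sim\mathcal N_k(\theta,I)$, $\Sigma$ is positive definite, and $\theta=\sqrt T\,V_{\tau^0}^{-1/2}(R\delta-r)$ ranges over $\mathbb R^k$. If its mean never exceeded $\operatorname{trace}\Sigma$, averaging over orthogonal transformations of $\theta$ would show that $h$ is minimax. So the known-date excess risk is positive at some $\delta^*$.

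Let $\delta=\delta^*+sv$ and $s\to\infty$. The known-date losses do not depend on $s$, and $\hat\tau=\tau^0$ whenever $|u|\le cs$. Since $L(\hat\delta)\le C(1+s^2+|u|^2)$, the risk of the UE tends to its known-date value. Fatou's lemma, applied to $L(\hat\beta(h))$, gives $\liminf\mathcal E>0$. All jumps of $\delta$ tend to infinity.

**Case 2: $h$ is minimax.** Take the partitions of Lemma B.2, with $\tau^0$ true. For $l=0,1$, put
$$\omega_l=S_l^{-1}e/(e'S_l^{-1}e)^{1/2},\qquad x_l=Z_l\omega_l.$$
The matrices $Z_0$ and $Z_1$ agree on $e^\perp$. The column space of $Z_l$ is the orthogonal sum of $\mathcal H=Z_0e^\perp$ and the line through the unit vector $x_l$. The only nonzero row of $Z_0-Z_1$ is row $t$, which equals $e'$. This gives $Z_0'Z_1S_1^{-1}e=\kappa_je$, so $\varrho=x_0'x_1$ is positive. Also $\varrho<1$, since the column spaces differ.

*Choice of the line.* Put $w_l=v'W\omega_l$ for coefficient loss and $w_l=v'A_{\tau^l}\omega_l$ for prediction loss. Choose $v\in e^\perp$ such that
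$$(w_0,w_1)\ne(0,0),\qquad z_{t'}'d_{j'}(v)\ne0\quad\text{for all }(j',t')\ne(j,t).$$
Each requirement excludes only a proper subspace of $e^\perp$. For the first, Lemma B.2 shows that one of the vectors $W\omega_l$ (respectively $A_{\tau^l}\omega_l$) is nonzero. It lies in the row space of $R$, so it is not a multiple of $e$. For the others, no two regressors are proportional. Since $Rv\ne0$, we can scale $v$ and choose $K$ so that $1\le|V_{\tau^l}^{-1/2}Rv|\le K$ for $l=0,1$.

Let $\delta=\vartheta\omega_0+sv/\sqrt T$, with $\vartheta$ to be chosen, and let $E_n=\{|u|\le s_n^{1/3}\}$. By Lemma B.1, every partition other than $\tau^0,\tau^1$ has $\mathrm{SSR}^{1/2}\ge cs-C-|u|$, while $\mathrm{SSR}_{\tau^0}\le|u|^2$. Thus, on $E_n$, for large $n$ and $s\ge s_n$,
$$\hat\tau=\tau^J,\qquad\hat\delta-\delta=\delta_{\mathcal H}+\omega_JU_J-\vartheta\omega_0.$$
Here $U_l=x_l'(\vartheta x_0+u)$ and $J=1(|U_1|>|U_0|)$. The vector $\delta_{\mathcal H}\in e^\perp$ is such that $Z_0\delta_{\mathcal H}$ is the projection of $u$ on $\mathcal H$. It is centered and independent of $(U_0,U_1)$.

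Substituting these expressions in $X$ and $\xi$ defines $a=V_{\tau^J}^{-1/2}Rv$, $b$ and $\xi^*$ for all $u$. They do not depend on $s$, and $|b|+|\xi^*|\le C(1+|u|)$. Conditions 1 and 2 of Lemma 3.2 therefore hold for large $n$.

*The weighted bias.* For the two losses, $T^{-1/2}a'\xi^*$ equals, respectively,
$$v'W(\delta_{\mathcal H}+\omega_JU_J-\vartheta\omega_0)\qquad\text{and}\qquad v'A_{\tau^J}(\delta_{\mathcal H}+\omega_Jx_J'u).$$
Let $\Upsilon_l>0$ be the value of $\Upsilon(|a|)$ when $J=l$. Then
$$T^{-1/2}B=\sum_{l=0}^1\Upsilon_lw_l\,\mathrm E[x_l'u;J=l]+\kappa\,\vartheta\,\mathrm P(J=1),$$
where $\kappa=\Upsilon_1(\varrho w_1-w_0)$ for coefficient loss and $\kappa=0$ for prediction loss.

Put $c_\pm=\{(1\pm\varrho)/2\}^{1/2}$. We can write $U_0=c_+U_++c_-U_-$ and $U_1=c_+U_+-c_-U_-$, with independent $U_\pm\sim\mathcal N(c_\pm\vartheta,1)$. Then $J=1$ exactly when $U_+U_-<0$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
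$$I_\pm=c_\pm\phi(c_\pm\vartheta)\{2\Phi(c_\mp\vartheta)-1\}.$$
Since $\mathrm E[(U_\pm-c_\pm\vartheta)\operatorname{sgn}U_\pm]=2\phi(c_\pm\vartheta)$, we have $\mathrm E[x_0'u;J=0]=I_-+I_+$ and $\mathrm E[x_1'u;J=1]=I_--I_+$. Hence
$$T^{-1/2}B=(\Upsilon_0w_0-\Upsilon_1w_1)I_++(\Upsilon_0w_0+\Upsilon_1w_1)I_-+\kappa\,\vartheta\,\mathrm P(J=1).\tag{B.1}$$
Because $c_+>c_->0$, the expansion of Mills' ratio gives, as $\vartheta\to\infty$,
$$\frac{(I_+,\ I_-,\ \vartheta\,\mathrm P(J=1))}{\phi(c_-\vartheta)}=\big(0,\ c_-,\ c_-^{-1}-c_-^{-3}\vartheta^{-2}\big)+o(\vartheta^{-2}).$$
Also $I_+$ is not identically zero. The three functions of $\vartheta$ in (B.1) are therefore linearly independent. Their coefficients are not all zero, and $B$ is odd in $\vartheta$. So $B<0$ for some $\vartheta$.

Lemma 3.2 now gives $\mathcal E>0$ at arbitrarily large values of $s$. All jumps of $\delta$ tend to infinity with $s$. ∎

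## Appendix C: The risk under weak breaks

We first record a deterministic bound under $(\mathcal A_3)$. Write $\|\tau-\sigma\|$ for the largest difference between corresponding dates, and let $n=\|\tau-\tau^0\|>0$. Some true date is at distance at least $\varepsilon n/2$ from all dates of $\tau$. Otherwise, the dates of $\tau$ nearest to the true dates would be distinct and in the same order, which would give $n<\varepsilon n/2$. A fit based on $\tau$ uses one coefficient vector on both sides of that true date. Hence, for every $b\in\mathbb R^p$,
$$|Z_\tau b-f|^2\ge\tfrac14\min_j|d_j(\delta)|^2\;\underline\lambda(\lfloor\varepsilon n/2\rfloor),\tag{C.1}$$
where $\underline\lambda(l)$ is the least eigenvalue among Gram matrices of $l$ consecutive regressors.

*Proof of Theorem 4.2.* A linear change of regressors reduces the problem to $Q=I$. Note that $\iota_T\ge1/T$. Since $Rv\ne0$, we can scale $v$ so that $a=V_{\hat\tau}^{-1/2}Rv$ satisfies $1\le|a|\le K$ for all large $T$.

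Choose $\theta\in\mathbb R^p$ with nonzero jumps $d_j=d_j(\theta)$, taking $d_j=-d_j(\chi)$ whenever $d_j(\chi)\ne0$. Consider
$$\delta=(\rho\theta+sv)/\sqrt T,\qquad\rho\ge1,\qquad\rho^2\iota_T\le1.$$
The vector $Z_\tau v$ is the same for all $\tau$. Thus $\hat\tau$, $\Delta=\sqrt T(\hat\delta-\delta)$, $\xi$ and $L(\hat\delta)$ do not depend on $s$, and
$$X=sa+b,\qquad b=V_{\hat\tau}^{-1/2}R(\rho\theta+\Delta).$$
We set $s=0$ in Steps 1–3.

**Step 1: moment bounds.** Define
$$\mathbb B(x)=T^{-1/2}\sum_{t\le xT}z_tu_t,\quad\mathbb W_j(x)=\rho\Big\{\mathbb B\Big(\frac{T_j^0}T+\frac x{\rho^2}\Big)-\mathbb B\Big(\frac{T_j^0}T\Big)\Big\},\quad\zeta_j=\frac{\rho^2(\hat T_j-T_j^0)}T.$$
The Gaussian process $\mathbb W_j$ has independent increments and variance $|x|I+O(\rho^2\iota_T)$. Doob's inequality on dyadic blocks shows that each moment of
$$\Xi=1+\sup_x|\mathbb B(x)|+\max_j\sup_x\frac{|\mathbb W_j(x)|}{(1+|x|)^{3/4}}$$
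is bounded uniformly in $\rho$ and $T$. By (2.1), for every $w\in\mathbb R^p$,
$$\rho T^{-1/2}u'(Z_{\hat\tau}-Z_{\tau^0})w=-\sum_jd_j(w)'\mathbb W_j(\zeta_j).\tag{C.2}$$

Let $D=|Z_{\hat\tau}\hat\delta-f|$. By (C.1), $|\zeta|\le C(1+D^2)$. Also $|(Z_{\hat\tau}-Z_{\tau^0})\delta|^2\le C(1+|\zeta|)$ and $\Gamma_{\hat\tau}\ge cI$ for large $T$, so $|\Delta|\le C(1+D)$. The inequality $\mathrm{SSR}_{\hat\tau}\le|u|^2$ and (C.2) now give
$$D^2\le2u'(Z_{\hat\tau}\hat\delta-f)\le C\,\Xi\{|\Delta|+(1+|\zeta|)^{3/4}\}\le C\,\Xi(1+D)^{3/2}.$$
Thus $D\le C\Xi^2$. Every moment of $D$, $\Delta$, $\zeta$, $\mathbb W_j(\zeta_j)$ and $\xi$ is therefore uniformly bounded.

**Step 2: the dates.** Let $\rho\to\infty$ and $\rho^2\iota_T\to0$. This is a shrinking-break limit of the kind used in [1]. The process $\mathbb W_j$ converges weakly, locally uniformly, to a two-sided standard Brownian motion $\mathbb W$ in $\mathbb R^q$. With $\hat\delta$ and the other dates held fixed, $\zeta_j$ minimizes a sum of squares that equals a constant plus
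$$|d_j|^2|x|+2d_j'\mathbb W_j(x)+o_p(1),$$
uniformly on compact sets. Any such set is allowed by the trimming with probability tending to one. The limiting criterion has an almost surely unique minimizer $\zeta^*$, and $\zeta_j$ is tight. The argmax argument [20, Theorem 3.2.2] gives $(\zeta_j,\mathbb W_j(\zeta_j))\Rightarrow(\zeta^*,\mathbb W(\zeta^*))$. By Step 1, the moments converge too.

The required constants are known from change-point information criteria [16], and can be obtained as follows. For a scalar two-sided Brownian motion $w$, the variable $\max_x\{\sigma w(x)-\beta|x|\}$ is the maximum of two independent exponentials of mean $\sigma^2/(2\beta)$. Its mean is $3\sigma^2/(4\beta)$. By convexity we may differentiate under the expectation, so the maximizer $x^*$ satisfies
$$\mathrm Ew(x^*)=3\sigma/(2\beta),\qquad\mathrm E|x^*|=3\sigma^2/(4\beta^2).$$
Take $\sigma=2|d_j|$ and $\beta=|d_j|^2$. The law of $\zeta^*$ is symmetric, and the components of $\mathbb W$ orthogonal to $d_j$ are independent of $\zeta^*$. Hence
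$$\mathrm E\zeta_j^\pm\to\frac3{2|d_j|^2},\qquad\mathrm E\mathbb W_j(\zeta_j)\to-\frac{3d_j}{|d_j|^2}.\tag{C.3}$$

**Step 3: the weighted bias.** For prediction loss and coefficient loss, $a'\xi$ equals, respectively,
$$v'A_{\hat\tau}\Gamma_{\hat\tau}^{-1}T^{-1/2}Z_{\hat\tau}'u\qquad\text{and}\qquad v'W\Gamma_{\hat\tau}^{-1}T^{-1/2}Z_{\hat\tau}'\{u+(Z_{\tau^0}-Z_{\hat\tau})\delta\}.$$
We have $\|\Gamma_{\hat\tau}-\Gamma\|\le C(\iota_T+|\zeta|/\rho^2)$, and $\Upsilon$ is smooth. In $B=\mathrm E[\Upsilon(|a|)a'\xi]$, we may therefore replace $\Gamma_{\hat\tau}$, $A_{\hat\tau}$ and $\Upsilon(|a|)$ by $\Gamma$, $A$ and $\Upsilon_*=\Upsilon(\sqrt{v'Av})$. By Step 1, the error is $o(1/\rho)$.

Since $\mathrm EZ_{\tau^0}'u=0$, (C.2) and (C.3) give
$$\rho\,\mathrm E[T^{-1/2}\chi'Z_{\hat\tau}'u]\to3\sum_j\frac{d_j(\chi)'d_j}{|d_j|^2}=-3m_\chi,$$
where $m_\chi\ge1$ is the number of nonzero jumps of $\chi$. For coefficient loss there is also the term $\rho T^{-1/2}\chi'Z_{\hat\tau}'(Z_{\tau^0}-Z_{\hat\tau})\delta$. Its absolute value is at most $C(1+|\zeta|)$, and it equals
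$$\sum_j(\zeta_j^+\chi_j-\zeta_j^-\chi_{j+1})'d_j+o_p(1).$$
By (C.3), its mean tends to $3m_\chi/2$. Thus $\rho B$ tends to $-3m_\chi\Upsilon_*$ for prediction loss and to $-3m_\chi\Upsilon_*/2$ for coefficient loss.

**Step 4: conclusion.** There is a fixed $\rho$ with $\limsup_{T\to\infty}B<0$. Otherwise, for each integer $\rho$ we could choose $T$ with $\rho^3\iota_T\le1$ and $B\ge-\rho^{-2}$, contradicting Step 3.

For this $\rho$, apply Lemma 3.2 with $\xi^*=\xi$ and $E_n=\{|b|\le s_n^{1/2}\}$. By Step 1, its constants do not depend on $T$. One fixed $n$ therefore gives $\sup_{s_n\le s\le2s_n}\mathcal E\ge B_0\alpha_n>0$ for all large $T$. ∎

## Appendix D: The risk of the proposed estimator

*Proof of Theorem 4.3(i).* Put $\hat f=Z_{\hat\tau}\hat\delta$, $\gamma_1=\nu\hat f/(3\Psi)$ and $\gamma_2=g_{\hat\tau}(\psi)N_{\hat\tau}X$. Both $\gamma_1$ and $\gamma_2$ are orthogonal to $Y-\hat f$. The loss difference is therefore
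$$|\gamma_1+\gamma_2|^2-2(\gamma_1+\gamma_2)'u\le\big[3|\gamma_1|^2-2\gamma_1'u\big]+\big[\tfrac32|\gamma_2|^2-2\gamma_2'u\big].$$
Note that $\mathrm E\Psi^{-1}<\infty$, because $\Psi=\max_\tau|P_\tau Y|^2$ and $p\ge3$.

**The first bracket.** Fix $\tau$ and write $Y=xw+y$, where $y=(I-P_\tau)Y$, $x=|P_\tau Y|$ and $|w|=1$. Given $(w,y)$, the density of $x$ is proportional to $x^{p-1}\exp(-x^2/2+xw'f)$.

Each function $x\mapsto\mathrm{SSR}_\sigma(xw+y)$ is convex, and at $x=0$ it is at most $|y|^2=\mathrm{SSR}_\tau(Y)$. So, up to ties, the event $\hat\tau=\tau$ is a possibly empty half-line $x>x_0$. On it, $\hat f'u/\Psi=(x-w'f)/x$. Integration by parts over the half-line leaves a nonnegative boundary term. Summing over $\tau$ gives
$$\mathrm E[\hat f'u/\Psi]\ge(p-2)\,\mathrm E\Psi^{-1}.\tag{D.1}$$
Since $p-2\ge\nu$, the first bracket has mean at most $-(\nu^2/3)\mathrm E\Psi^{-1}$.

**The second bracket.** For $x\in\mathbb R^k$ and any $y$,
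$$\mathrm{SSR}_\sigma(y+N_\tau x)\ge\mathrm{SSR}_\sigma(y)-2|N_\tau'(I-P_\sigma)y|\,|x|,\qquad\mathrm{SSR}_\tau(y+N_\tau x)=\mathrm{SSR}_\tau(y).\tag{D.2}$$
Taking $y=Y_\tau^\circ$ shows that $|X_\tau|^2<\Lambda_\tau$ implies $\hat\tau=\tau$, and then $\Psi\le\bar\Psi_\tau$. Since $g_\tau$ vanishes on $[\Lambda_\tau,\infty)$, the bracket equals
$$\sum_\tau\big\{\tfrac32g_\tau^2|X_\tau|^2-2g_\tau X_\tau'N_\tau'u\big\},\qquad g_\tau=g_\tau(|X_\tau|^2).$$
The vector $X_\tau$ is independent of $Y_\tau^\circ$, and $X_\tau-\mathrm EX_\tau=N_\tau'u$. Given $Y_\tau^\circ$, the function $g_\tau$ is Lipschitz. By Stein's identity [18], the $\tau$th term has the same mean as
$$\tfrac32xg_\tau(x)^2-2kg_\tau(x)-4xg_\tau'(x),\qquad x=|X_\tau|^2.\tag{D.3}$$
Where $g_\tau=1$, we have $x\le\nu$ and (D.3) is negative. Elsewhere $g_\tau=\nu\pi_\tau/x$, and (D.3) is at most $-\nu^2\pi_\tau/(2x)-4\nu\pi_\tau'$. Almost everywhere,
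$$-\pi_\tau'(x)\le\frac{\nu\pi_\tau(x)}{8x}+\frac{1+\nu/8}{14\bar\Psi_\tau}\,1(x<\Lambda_\tau).$$
Since $\nu\ge1$, (D.3) is at most $9\nu^2\,1(\hat\tau=\tau)/(28\Psi)$. Summing over $\tau$ and using $1/3-9/28=1/84$ completes the proof. ∎

*Proof of Theorem 4.3(ii).* All statements below hold with probability tending to one. There are at most $T^m$ partitions. Gaussian tail bounds therefore give $\max_t|u_t|\le\ell$ and, for all $\tau$,
$$|P_\tau u|^2\le C\ell,\qquad|u'(I-P_\tau)f|\le C\ell^{1/2}|(I-P_\tau)f|.$$
Hence $\mathrm{SSR}_\tau(Y)-|u|^2\ge\frac12|(I-P_\tau)f|^2-C\ell$. By (C.1), this is at least $c\|\tau-\tau^0\|$ outside $\mathcal T_0=\{\tau:\|\tau-\tau^0\|\le\ell^3\}$. Since $\mathrm{SSR}_{\hat\tau}(Y)\le|u|^2$, we have $\hat\tau\in\mathcal T_0$.

For $\tau\in\mathcal T_0$, we have $P_\tau f=Z_\tau\{\delta+O(\ell^C/T)\}$. It follows that $\psi\le C\ell$. For distinct $\tau,\sigma\in\mathcal T_0$, consider an observation that they assign to different regimes. By $(\mathcal A_4)$, that coordinate gives $|(P_\tau-P_\sigma)f|\ge\ell^{-C}$. The quadratic polynomial $\mathrm{SSR}_\sigma(Y)-\mathrm{SSR}_\tau(Y)$ thus has variance at least $4|(P_\tau-P_\sigma)f|^2\ge\ell^{-C}$.

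The Carbery–Wright inequality [3, Theorem 8] states that a nonzero quadratic polynomial $\Pi$ in a standard Gaussian vector satisfies $\mathrm P\{|\Pi|\le x(\mathrm E\Pi^2)^{1/2}\}\le C\sqrt x$, with $C$ absolute. Apply it to the $O(\ell^{6m})$ pairs in $\mathcal T_0$. Together with the bound outside $\mathcal T_0$, this yields
$$\mathrm{SSR}_\sigma(Y)-\mathrm{SSR}_{\hat\tau}(Y)\ge\ell^{-C}\|\sigma-\hat\tau\|\qquad\text{for all }\sigma.\tag{D.4}$$

The entries of $P_\sigma$ are $O(\ell^C/T)$. Also $Z_\tau'(I-P_\sigma)=(Z_\tau-Z_\sigma)'(I-P_\sigma)$, and $Z_\tau-Z_\sigma$ has at most $m\|\sigma-\tau\|$ nonzero rows. Consequently, whenever the entries of $y$ are bounded by a fixed power of $\ell$,
$$|N_\tau'(I-P_\sigma)y|\le\ell^C\|\sigma-\tau\|/\sqrt T.\tag{D.5}$$
By (D.2) and (D.5) with $y=Y$, inequality (D.4) remains true with $Y^\circ_{\hat\tau}$ in place of $Y$. Applying (D.5) to the denominators in (4.1) then gives $\Lambda_{\hat\tau}\ge T\ell^{-C}$.

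Finally, $\bar\Psi_{\hat\tau}\le CT$, whereas $\Lambda_{\hat\tau}(\Lambda_{\hat\tau}/\psi)^{\nu/8}\ge T^{1+\nu/8}\ell^{-C}$. Hence $\pi_{\hat\tau}(\psi)=1$ and $\check\delta-\hat\delta^{s+}=-\nu\hat\delta/(3\Psi)$. This is $O_p(1/T)$, because $\Psi\ge cT$ and $|\hat\delta|\le C$. ∎
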